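\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\range}{range}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Proposition}[Th]{Proposition}
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Corollary}[Th]{Corollary}

\title{Stochastic Variable Projection for Homogeneous and Polynomial\\ Multi-Index Models with Smooth Sub-Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variable projection eliminates the linear head of a least-squares model and has been observed to use data more efficiently than joint training. We analyze a stochastic version in which the head lies in a bounded convex set and is eliminated anew on each episode of one or two samples, while the first layer is updated by Frank--Wolfe steps. The target depends on $r$ unknown directions of $\R^d$. It is either Lipschitz and positively homogeneous, such as a bias-free ReLU network of any depth, or a polynomial of bounded degree. The input law is unknown, sub-Gaussian and smooth under translations. Labels may carry bounded noise and Gaussian noise of known variance. From $Kd\,\mathrm{polylog}(d)$ samples, the method finds a subspace, of dimension bounded independently of $d$, that determines the target to accuracy $\varepsilon$. The factor $K$ does not depend on $d$ but is exponential in a power of $1/\varepsilon$. For noiseless polynomials, restarts make the dependence on $\varepsilon$ logarithmic. To our knowledge, comparable guarantees for these classes previously required Gaussian inputs. We also show, in a model with adversarially inexact gradients, that neither joint training nor variable projection with an affine head can handle all polynomial targets at a cost bounded by a fixed power of $d$.
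\end{abstract}

\section{Introduction}\label{sec:intro}
Many learning models combine a feature map with parameters $\theta$ and a linear head $w$. Under the square loss, training is the separable problem
\[
\min_{\theta\in\C,\ w\in\mathscr W}\ \tfrac12|M(\theta)w-y|^2 .
\]
Variable projection (VarPro) \cite{GP} solves exactly for $w$ and optimizes the remaining function of $\theta$.

Zangrando, Venturini, Rinaldi and Tudisco \cite{ZVRT} recently combined this elimination with a Frank--Wolfe method for $\theta$. They prove convergence to stationarity, report gains in data efficiency over joint training, and name stochastic variants and broader constraints on $w$ as future work. They also show that the solution of the regularized lower-level problem is differentiable for all data exactly when the closed convex set $\mathscr W$ is affine. A stationarity guarantee does not say whether the learned features are the right ones, or how many samples it takes to find them.

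We answer both questions for two classes of multi-index models, in which the label depends on a few unknown directions of a high-dimensional input. The answer relies on a set $\mathscr W$ that is not affine.

The mechanism has three steps. First, eliminating a bounded head on a tiny episode leaves a loss that vanishes when the label lies under an envelope determined by the first layer. Second, the true directions give an envelope that is valid apart from the Gaussian noise, and this forces every nearly stationary first layer to give an envelope that is rarely violated. Third, smoothness of the input law transfers the last property to translated inputs, so the target cannot grow along directions that the first layer ignores. For homogeneous functions and polynomials, absence of growth implies near invariance. No step uses a symmetry of the input law.

\subsection{Contributions}
In the upper bounds, the input law is unknown and satisfies the tail and smoothness conditions (A1)--(A2) of Section~\ref{sec:data}, with smoothness constant $L$. The labels are normalized as described there.
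\begin{itemize}
\item For every Lipschitz positively homogeneous function of $r$ directions, stochastic constrained VarPro finds $O(r^2/\varepsilon^2)$ linear features that determine the function to $L^2$ accuracy $\varepsilon$. Under bounded label noise it uses $e^{O(Lr^2/\varepsilon^2)}d\log d$ samples and a number of steps independent of $d$. For polynomials of degree $p$ it uses $Kd\log^pd$ samples, with $K$ independent of $d$. Gaussian label noise of known variance only enlarges the dimension-free factors (Theorem~\ref{th:main}).
\item For noiseless polynomials, restarts reach accuracy $2^{-J}$ from $O_{p,r,L}(Jd\log^pd)$ samples, with probability at least $1-2J/d$ and without a nondegeneracy assumption (Theorem~\ref{th:poly}).
\item If the relevant directions are coordinates, gates on a simplex reduce the sample size to $K\log^{p+1}d$ (Corollary~\ref{cor:gates}).
\item For every $\kappa$ there is a polynomial of one Gaussian direction on which joint training and affine-head VarPro both need $T/\rho^2=\Omega(d^{\kappa/2})$. Here $T$ is the number of gradient queries, each answered with adversarial relative error $\rho$. The features, the batch size and the sample split are arbitrary (Proposition~\ref{prop:affine}).
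\end{itemize}

\subsection{Organization}
Section~\ref{sec:related} reviews earlier results. Section~\ref{sec:setting} introduces the data model, computes the reduced objective and treats affine heads. Sections~\ref{sec:alg} and~\ref{sec:theory} contain the algorithm and its analysis. Section~\ref{sec:examples} works out three applications.

\section{Related Work}\label{sec:related}
VarPro has been applied to network training in deterministic and stochastic form \cite{NRHB,slim}, and heads solved in closed form on each episode are common in few-shot learning \cite{R2D2}. Its effect on critical points is studied in \cite{Gan,Dus}. The population gradient flow with an eliminated link function is analyzed for Gaussian multi-index models in \cite{BBP}.

\paragraph{Learning multi-index models}
The closest results assume Gaussian inputs. Chen and Meka \cite{CM} learn nondegenerate polynomials of few directions from nearly linearly many samples. Chen, Klivans and Meka \cite{CKM} learn bias-free deep ReLU networks in time polynomial in $d$ and exponential in the other parameters. Diakonikolas, Iakovidis, Kane and Ren \cite{DIKR} extend this to homogeneous Lipschitz functions, and general links are treated in \cite{DLB}. We take from \cite{CM,CKM} the idea that unusually large labels or residuals reveal the relevant directions. Their spectral arguments use the independence of orthogonal Gaussian components, which is not available here.

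For other input laws, the guarantees we know concern one direction under spherical symmetry or near-Gaussianity \cite{ZPB}, require the score function of the inputs \cite{JSA}, have a running time whose exponent in $d$ grows with the model parameters \cite{CKKMS}, or may take exponential time \cite{MWE}.

\paragraph{Gradient methods and label transformations}
Population gradients of the joint square loss are correlational queries, for which polynomials and ReLU networks are hard \cite{DLS,DKKZ}. Batch reuse and modified losses can bypass this barrier \cite{LOSW,JMS,CWLYW}. So can updating two layers in turn on the same sample, which produces squared labels \cite{TME}. The limits of squaring are discussed in \cite{LOSW}. Our lower bound uses the gradient-concentration argument of \cite{Shamir}. Such oracle bounds are not sample lower bounds for SGD itself; see \cite{BS}.

\paragraph{Conditional gradients and metric learning}
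In the homogeneous case our reduced problem is a penalized form of the Lipschitz-matrix semidefinite program of Hokanson and Constantine \cite{HC}. Differences of pairs also underlie contour regression \cite{LZC}. Frank--Wolfe steps on trace-bounded positive semidefinite matrices appear in \cite{Hazan} and, for metric learning, in \cite{YL}. Our descent estimate is the usual one for stochastic Frank--Wolfe \cite{RSPS}. What we add is the passage from stationarity to recovery.

\section{Problem setting}\label{sec:setting}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $t_+=\max\{t,0\}$. The letter $C$ denotes absolute constants, and $C_{p,r}$ denotes constants depending only on $p$ and $r$. Throughout, $d\ge3$, $1\le r\le d$, and $N$ is a standard Gaussian scalar.

\subsection{Data model}\label{sec:data}
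Let $\mu$ be the law of the input $x\in\R^d$ and $\mu_h$ the law of $x+h$. For some $L\ge1$ we assume:
\begin{itemize}
\item[(A1)] $\E\exp(\langle v,x\rangle^2)\le2$ for every unit vector $v$;
\item[(A2)] $\KL(\mu_h\,\|\,\mu)\le L|h|^2/2$ for every $h\in\R^d$.
\end{itemize}
Condition (A1) is sub-Gaussianity with a fixed choice of scale. By data processing, (A2) holds if $x$ is the sum of an arbitrary random vector and an independent $\mathcal N(0,I/L)$ vector. It also holds if $\mu$ has density $e^{-W}$ with $\nabla W$ $L$-Lipschitz. In that case the divergence is $\E[W(x+h)-W(x)]\le\langle\E\nabla W,h\rangle+L|h|^2/2$, and $\E\nabla W=0$.

We use (A2) through one inequality. Data processing gives $\KL(\pi'\|\pi)\ge\pi'(\mathcal B)\log(1/\pi(\mathcal B))-\log2$ for probability measures $\pi,\pi'$ and any event $\mathcal B$. Hence, for $a>0$,
\begin{equation}\label{eq:change}
\pi'(\mathcal B)\ge a\quad\Longrightarrow\quad \pi(\mathcal B)\ge\exp\Bigl(-\frac{\KL(\pi'\|\pi)+\log2}{a}\Bigr).
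\end{equation}

We observe independent copies of $(x,y)$, where
\[
y=F(x)+\zeta+\sigma N,\qquad F(x)=g(U^\top x).
\]
The link $g$ and the matrix $U\in\R^{d\times r}$, which has orthonormal columns, are unknown. The noise $\zeta$ satisfies $|\zeta|\le\nu$ and may depend on $x$ in any way. The variable $N$ is independent of $(x,\zeta)$, and $\sigma\in[0,1]$ is known. We consider two cases, each with a degree $p$ and an \emph{episode} $(\xi,s)$.
\begin{itemize}
\item[(H)] The link is $\Lambda$-Lipschitz, $g(tz)=tg(z)$ for $t\ge0$, and $\Lambda^2+4\nu^2\le1$. We set $p=1$. An episode uses two samples: $(\xi,s)=(x-x',y-y')$.
\item[(P)] The link is a polynomial of degree at most $p$, where $p\ge1$, and $|g(z)|+\nu\le(1+|z|^2)^{p/2}$ for all $z$. An episode is one sample: $(\xi,s)=(x,y)$.
\end{itemize}
The numerical bounds on $g$, $\nu$ and $\sigma$ can always be met by dividing the labels by a constant. The differencing in (H) is what results from eliminating a free intercept on a batch of two.

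Put $\beta(q)=(1+q)^{p/2}$ and $q_*=|U^\top\xi|^2$. In both cases we can write
\begin{equation}\label{eq:envelope}
s=m+\bar\sigma N,\qquad |m|\le\beta(q_*),
\end{equation}
with $N$ independent of $(m,\xi)$. Here $\bar\sigma=\sqrt2\sigma$ in (H) and $\bar\sigma=\sigma$ in (P). In (H) the bound follows from $|m|\le\Lambda\sqrt{q_*}+2\nu$ and Cauchy--Schwarz.

\subsection{Episodic bilevel formulation}
The first layer is a matrix $\Theta$ with $d$ columns, and the features are $\phi_\Theta(\xi)=(1,\Theta\xi)^{\otimes p}$. Let $e$ be the unit vector that selects the constant feature. For a tolerance $c\ge0$, the head ranges over the compact convex set
\[
\mathscr W=\{w'+te:\ |w'|\le1,\ |t|\le c\}.
\]
The head is eliminated separately on each episode:
\begin{equation}\label{eq:bilevel}
\begin{cases}
\displaystyle\min_{\|\Theta\|_F^2\le r}\ \E\,\tfrac12\bigl(\langle\widehat w,\phi_\Theta(\xi)\rangle-s\bigr)^2,\\[0.8em]
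\displaystyle\widehat w\in\arg\min_{w\in\mathscr W}\ \tfrac12\bigl(\langle w,\phi_\Theta(\xi)\rangle-s\bigr)^2 .
\end{cases}
\end{equation}
Write $\Sigma=\Theta^\top\Theta$, $q=\xi^\top\Sigma\xi$ and $\C=\{\Sigma\succeq0:\tr\Sigma\le r\}$.

\begin{Proposition}[Reduced objective]\label{prop:reduced}
Assume (A1) and either (H) or (P). The objective of \eqref{eq:bilevel} equals
\[
f(\Sigma)=\E\,\ell(s,q),\qquad \ell(s,q)=\tfrac12\bigl(|s|-c-\beta(q)\bigr)_+^2 .
\]
It is convex if $p=1$. Its gradient is $-G(\Sigma)$, where
\begin{equation}\label{eq:gradient}
G(\Sigma)=\E[\omega\,\xi\xi^\top],\qquad \omega=\bigl(|s|-c-\beta(q)\bigr)_+\beta'(q).
\end{equation}
With $\Gamma=(2pr)^{Cp}$, the following bounds hold for all $\Sigma,\Sigma'\in\C$, $\alpha\in[0,1]$ and integers $j\ge1$:
\begin{gather}
f(\Sigma)\le\Gamma,\qquad p\,\E\beta(q)\le\Gamma,\qquad\|\omega\|_{L^4}^2\le\Gamma,\qquad\|\omega\|_{L^j}\le\Gamma j^p,\label{eq:bounds}\\
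f(\Sigma+\alpha(\Sigma'-\Sigma))\le f(\Sigma)-\alpha\langle G(\Sigma),\Sigma'-\Sigma\rangle+\alpha^2\Gamma.\label{eq:descent}
\end{gather}
\end{Proposition}

\begin{proof}
We have $|\phi_\Theta(\xi)|=\beta(q)$ and $\langle e,\phi_\Theta(\xi)\rangle=1$. The possible predictions therefore fill the interval $[-c-\beta(q),c+\beta(q)]$, which gives $\ell$. The function $\ell(s,\cdot)$ is $C^1$ and piecewise $C^2$, with derivative $-\omega$.

Where $a=|s|-c-\beta$ is positive, $\partial_q^2\ell=\beta'^2-a\beta''$. This is nonnegative for $p=1$. Since $\beta'\le p\beta/2$ and $|\beta''|\le p^2\beta/4$, we obtain
\[
0\le\omega\le ps^2/8,\qquad|\partial_q^2\ell|\le p^2s^2/4 .
\]
By (A1), $\E\langle v,x\rangle^{2j}\le j!$ for unit $v$. Minkowski's inequality, the spectral decomposition of $\Sigma$ and \eqref{eq:envelope} then give
\begin{equation}\label{eq:moments}
\E\langle v,\xi\rangle^{2j}\le4^jj!,\qquad\|1+q\|_{L^j}\le5jr,\qquad\|s^2\|_{L^j}\le4(5pr)^pj^p .
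\end{equation}
These estimates imply \eqref{eq:bounds}. The Taylor remainder of $f$ along $\alpha(\Sigma'-\Sigma)$ is at most $\frac{\alpha^2p^2}8\E[s^2(\xi^\top(\Sigma'-\Sigma)\xi)^2]$ in absolute value. By Cauchy--Schwarz and \eqref{eq:moments} this is at most $\alpha^2\Gamma$, which proves \eqref{eq:gradient} and \eqref{eq:descent}.
\end{proof}

Only the optimal value of the lower level is differentiated. The failure of differentiability of $\widehat w$ for non-affine sets \cite[Proposition 3.1]{ZVRT} is therefore harmless here.

\subsection{Limits of affine heads}\label{sec:affine}
Consider a batch $(x_i,y_i)_{i=1}^b$ of any size and set $y_0=1$. A \emph{query of order two} is a function
\[
\Phi=\sum_{0\le i\le j\le b}\Phi_{ij}(x_1,\dots,x_b)\,y_iy_j
\]
with values in a Euclidean space and with finite size $S(\Phi)=\sum_{i\le j}\|\Phi_{ij}\|_{L^2}$. An oracle of accuracy $\rho$ may return any vector within $\rho S(\Phi)$ of $\E\Phi$.

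The gradient of the joint square loss is affine in the labels, for every architecture. If the head is eliminated over an affine set and the features depend only on the inputs, then $\widehat w$ is affine in the labels, so the hypergradient is quadratic in them. This remains true with a ridge term and with different samples at the two levels, as in \cite{ZVRT}. All these gradients are queries of order two whenever their coefficients are square integrable.

\begin{Proposition}[Lower bound for joint training and affine heads]\label{prop:affine}
For every integer $\kappa\ge1$ there are a univariate polynomial $g$, with $\E g(N)=0$ and $\E g(N)^2=1$, and a constant $C_\kappa$ with the following property. Let $x\sim\mathcal N(0,I_d)$ and $y=g(\langle u,x\rangle)$, where $u$ is uniform on the unit sphere. There is an oracle of accuracy $\rho$ such that every algorithm making $T$ adaptive queries of order two and returning an orthogonal projector $P$ of rank at most $D$ satisfies
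\[
\E\ \inf_{h}\ \E_x\bigl(y-h(Px)\bigr)^2\ \ge\ 1-\frac Dd-\frac{C_\kappa T}{\rho^2d^{\kappa/2}} .
\]
\end{Proposition}

\begin{proof}
We first construct $g$. The Hobby--Rice theorem \cite{HR} states that finitely many integrable functions on an interval are all orthogonal to some $\pm1$-valued function. After a change of variables it gives $g_0:\R\to\{\pm1\}$ with $\E[g_0(N)N^j]=0$ for $0\le j<\kappa$. On Gaussian $L^4$, consider the smooth map
\[
\Psi(g)=\bigl(\E[g(N)N^j],\ \E[g(N)^2N^j]\bigr)_{0\le j<\kappa}\in\R^{2\kappa}.
\]
The function $g_0$ takes both signs with positive probability, so the $2\kappa$ functions $z^j$ and $g_0(z)z^j$ are linearly independent. Hence $\Psi'(g_0)$ is onto. Polynomials are dense, so $\Psi'(g_0)$ is bijective on some $2\kappa$-dimensional space of polynomials. By the implicit function theorem, any polynomial close enough to $g_0$ can be corrected within this space to a polynomial $g$ with $\Psi(g)=\Psi(g_0)$. Both $g$ and $g^2-1$ are then orthogonal to all polynomials of degree below $\kappa$.

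Define the null answer $\Phi^0=\sum_{i=0}^b\E\Phi_{ii}$, which does not depend on $u$. The difference $\E\Phi-\Phi^0$ is a sum of terms $\E[\Phi_{ij}h_u]$, where $h_u$ is $y_j$, $y_j^2-1$, or $y_iy_j$ with $1\le i<j$. In each case the Hermite expansion gives $|\E h_uh_{u'}|\le C_\kappa|\langle u,u'\rangle|^\kappa$. The operator $\E_u[h_u\otimes h_u]$ therefore has Hilbert--Schmidt norm at most $C_\kappa d^{-\kappa/2}$. Applying this to each coordinate of each $\Phi_{ij}$ and using Minkowski's inequality, we get
\[
\E_u|\E\Phi-\Phi^0|^2\le C_\kappa d^{-\kappa/2}S(\Phi)^2 .
\]

Let the oracle return $\Phi^0$ whenever this is allowed, and $\E\Phi$ otherwise. Fix the internal randomness of the algorithm. The run in which all answers are null does not depend on $u$. By Chebyshev's inequality, the actual run differs from it with probability at most $C_\kappa T\rho^{-2}d^{-\kappa/2}$. Thus
\[
\E|Pu|^2\le D/d+C_\kappa T\rho^{-2}d^{-\kappa/2}.
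\]
Finally, if $g_j$ are the normalized Hermite coefficients of $g$, then $\E[y\mid Px]$ has second moment $\sum_{j\ge1}g_j^2|Pu|^{2j}\le|Pu|^2$.
\end{proof}

After rescaling $x$ and $y$, these instances satisfy (A1), (A2) and (P). The analysis below shows that \eqref{eq:bilevel} solves them with $O(1)$ gradients, each known to constant accuracy in operator norm. Since $\omega\xi\xi^\top$ has $L^2$ norm $O(d)$, this corresponds to a relative accuracy of order $1/d$, for every fixed $\kappa$.

\section{The algorithm}\label{sec:alg}
We minimize $f$ over $\C$ with a stochastic, fixed-step version of the conditional-gradient scheme of \cite{ZVRT}. Stationarity is measured by
\[
\gap(\Sigma)=\max_{\Sigma'\in\C}\langle G(\Sigma),\Sigma'-\Sigma\rangle .
\]

\begin{algorithm}[h]
\caption{Stochastic constrained variable projection}\label{alg:main}
\begin{algorithmic}
\STATE Input: tolerance $c$, number of steps $T$, episodes per step $n$, threshold $\tau$
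\STATE Set $\Sigma^{(0)}=0$ and $\alpha=T^{-1/2}$
\FOR{$t=0,\dots,T-1$}
\STATE Draw $n$ fresh episodes and compute their weights $\omega_i$ from \eqref{eq:gradient} at $\Sigma^{(t)}$
\STATE Set $\widehat G_t=\frac1n\sum_i\omega_i\xi_i\xi_i^\top$ and choose $\bar\Sigma^{(t)}\in\arg\max_{\Sigma\in\C}\langle\widehat G_t,\Sigma\rangle$
\STATE Set $\widehat g_t=\langle\widehat G_t,\bar\Sigma^{(t)}-\Sigma^{(t)}\rangle$ and $\Sigma^{(t+1)}=(1-\alpha)\Sigma^{(t)}+\alpha\bar\Sigma^{(t)}$
\ENDFOR
\STATE Let $\widehat\Sigma$ be an iterate $\Sigma^{(t)}$, $t<T$, with the smallest $\widehat g_t$
\RETURN the spectral projector $P$ of $\widehat\Sigma$ for the eigenvalues above $\tau$
\end{algorithmic}
\end{algorithm}

Since $\widehat G_t\succeq0$, the linear oracle returns $rvv^\top$ for a leading unit eigenvector $v$. In terms of $\Theta$, a step multiplies the existing rows by $\sqrt{1-\alpha}$ and appends the row $\sqrt{\alpha r}\,v^\top$. It costs $O(nd^2)$ operations and one eigenvector computation. Each sample is used once.

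\section{Theoretical analysis}\label{sec:theory}
Set $\chi=Lr^2/\varepsilon^2$ in case (H) and $\chi=C_{p,r}L/\varepsilon^2$ in case (P), and let
\[
K=\exp\bigl(C(\chi+\sigma^2\chi^2)\bigr).
\]

\begin{Th}\label{th:main}
Assume (A1), (A2), and either (H) or (P), and let $\varepsilon\in(0,1]$. There is a choice of $(c,T,n,\tau)$, depending only on $(d,p,r,L,\sigma,\varepsilon)$, for which Algorithm~\ref{alg:main} takes at most $K$ steps and uses at most $Kd\log^pd$ samples. With probability at least $1-1/d$ its output satisfies
\begin{equation}\label{eq:goal}
\E_x\bigl(F(x)-F(Px)\bigr)^2\le\varepsilon^2 .
\end{equation}
The rank of $P$ is at most $32r^2/\varepsilon^2$ in case (H) and at most $C_{p,r}/\varepsilon^2$ in case (P).
\end{Th}

The proof uses three lemmas, established afterwards, and the violation probability
\[
V(\Sigma)=\Pr\bigl(|m|>2\beta(\xi^\top\Sigma\xi)\bigr).
\]

\begin{proof}
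Take $\tau$ and $\delta$ from Lemma~\ref{lem:identify}, so that $V(\widehat\Sigma)\le\delta$ implies \eqref{eq:goal}. Define
\[
A=\log\frac{4\Gamma}\delta,\quad c=\frac12+\bar\sigma^2A,\quad\gamma=\frac{\delta e^{-\bar\sigma^2A^2}}{32},\quad T=\Bigl\lceil\frac{16\Gamma^2}{\gamma^2}\Bigr\rceil,\quad\eta=\frac\gamma{8r},
\]
and take $n$ from Lemma~\ref{lem:sample}. The episodes are fresh at each step. Hence, with probability at least $1-1/d$, we have $\|\widehat G_t-G(\Sigma^{(t)})\|\le\eta$ for all $t<T$. On this event,
\begin{equation}\label{eq:inexact}
|\langle\widehat G_t-G(\Sigma^{(t)}),\Sigma'-\Sigma^{(t)}\rangle|\le2r\eta\qquad\text{for all }\Sigma'\in\C .
\end{equation}
Combining this with \eqref{eq:descent} gives
\[
f(\Sigma^{(t+1)})\le f(\Sigma^{(t)})-\alpha(\widehat g_t-2r\eta)+\alpha^2\Gamma .
\]
We sum over $t$ and use $0\le f\le\Gamma$ to obtain $\min_t\widehat g_t\le2\Gamma/\sqrt T+2r\eta$. By \eqref{eq:inexact} again,
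\[
\gap(\widehat\Sigma)\le2\Gamma/\sqrt T+4r\eta\le\gamma .
\]
Lemma~\ref{lem:gap} now yields $V(\widehat\Sigma)\le\delta/2+\delta/2$, which proves \eqref{eq:goal}.

The rank of $P$ is at most $r/\tau$ because $\tr\widehat\Sigma\le r$. Finally $A\le C\chi$, so $\Gamma$, $T$ and $1/\eta$ are at most $\exp(C(\chi+\sigma^2\chi^2))$. The number of samples is at most $2nT\le Kd\log^pd$.
\end{proof}

The lemmas below are stated under the assumptions of the theorem. The first controls the sampling error.

\begin{Lemma}\label{lem:sample}
Fix $\Sigma\in\C$, $\eta\in(0,1)$ and $T\ge1$. Let $H=(\Gamma T/\eta)^C$ and $n=\lceil Hd\log^pd\rceil$. The average $\widehat G$ of $\omega\xi\xi^\top$ over $n$ independent episodes satisfies $\|\widehat G-G(\Sigma)\|\le\eta$ with probability at least $1-1/(dT)$.
\end{Lemma}

\begin{proof}
Let $j=\lceil\log(2dnT)\rceil$, $B=12\Gamma j^p/\eta$ and $\tilde\omega=\omega\mathbf 1\{\omega\le B\}$. By \eqref{eq:bounds} and Markov's inequality, $\Pr(\omega>B)\le e^{-j}$. So $\omega=\tilde\omega$ on all $n$ episodes, except with probability $1/(2dT)$. For unit $v$, the truncation bias is
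\[
0\le\E[(\omega-\tilde\omega)\langle v,\xi\rangle^2]\le\E[\omega^2\langle v,\xi\rangle^2]/B\le6\Gamma/B\le\eta/2 .
\]
Put $Z=\tilde\omega\langle v,\xi\rangle^2$. For $i\ge2$, Cauchy--Schwarz and \eqref{eq:moments} give
\[
\E Z^i\le B^{i-2}\,\Gamma\,4^i\sqrt{(2i)!}\le64\,\Gamma\,i!\,(8B)^{i-2}.
\]
By Bernstein's inequality \cite[Theorem 2.10]{BLM}, the empirical mean of $Z$ is within $C(\sqrt{\Gamma u/n}+Bu/n)$ of $\E Z$, except with probability $2e^{-u}$.

Apply this with $u=3d+\log(4dT)$ on a $\frac14$-net of the sphere with at most $9^d$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. The claim therefore holds once $n\ge C\Gamma\eta^{-2}uj^p$. Our $n$ satisfies this for a large enough absolute exponent in $H$, because
\[
u\le CdT,\qquad j\le Cp\log H\log d,\qquad(\log H)^p\le(2p)^p\sqrt H.\qedhere
\]
\end{proof}

The second lemma shows that nearly stationary points have few violations. It does not use convexity.

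\begin{Lemma}\label{lem:gap}
Let $A>0$ and $c=\frac12+\bar\sigma^2A$. For every $\Sigma\in\C$,
\[
V(\Sigma)\le16\,e^{\bar\sigma^2A^2}\gap(\Sigma)+2\Gamma e^{-A}.
\]
\end{Lemma}

\begin{proof}
Since $UU^\top\in\C$, we have $\gap(\Sigma)\ge\E[\omega(q_*-q)]$. Let $\psi(t)=\E(\bar\sigma N-c+t)_+$, a nondecreasing function. By \eqref{eq:envelope},
\[
\E[\omega\mid m,\xi]=\beta'(q)\bigl[\psi(|m|-\beta(q))+\psi(-|m|-\beta(q))\bigr].
\]
We bound the contribution of two events to $\E[\omega(q_*-q)]$.

\textbf{Case 1.} $q_*<q$. Then $|m|\le\beta(q)$, so the bracket is at most $2\psi(0)$. Also $\beta'(q)(q-q_*)\le p\beta(q)/2$. By \eqref{eq:bounds}, the contribution is at least $-\Gamma\psi(0)$.

\textbf{Case 2.} $|m|>2\beta(q)$. Since $\beta\ge1$, the bracket is at least $\psi(1)$. By \eqref{eq:envelope}, $1+q_*>2^{2/p}(1+q)$, and so
\[
\beta'(q)(q_*-q)\ge\tfrac p2\,(2^{2/p}-1)\,\beta(q)\ge\log2>\tfrac12 .
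\]
The contribution is at least $\psi(1)V(\Sigma)/2$.

The two events are disjoint and the integrand is nonnegative elsewhere. Hence
\begin{equation}\label{eq:gapV}
\gap(\Sigma)\ge\tfrac12\psi(1)V(\Sigma)-\Gamma\psi(0).
\end{equation}
If $\bar\sigma=0$, then $\psi(0)=0$ and $\psi(1)=\frac12$, and the claim follows. Otherwise let $\varphi$ be the density of $\bar\sigma N$, so that $\psi(t)=\int_0^\infty z\,\varphi(z+c-t)\,dz$. For $z\ge0$,
\[
\frac{\varphi(z+c-1)}{\varphi(z+c)}=\exp\Bigl(\frac{2z+2c-1}{2\bar\sigma^2}\Bigr)\ge e^A,
\]
and thus $\psi(0)\le e^{-A}\psi(1)$. Moreover,
\[
\psi(1)\ge\tfrac12\Pr(N\ge\bar\sigma A)\ge\tfrac18e^{-\bar\sigma^2A^2},
\]
where the last step is \eqref{eq:change} with $\pi'=\mathcal N(\bar\sigma A,1)$ and $a=\frac12$. Substituting both bounds into \eqref{eq:gapV} completes the proof.
\end{proof}

The last lemma shows that a rarely violated envelope contains the relevant directions. Among the three lemmas, only this one uses (A2).

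\begin{Lemma}\label{lem:identify}
Define
\begin{align*}
&\text{in case (H):}&\tau&=\varepsilon^2/(32r),&\delta&=\exp(-6000Lr^2/\varepsilon^2);\\
&\text{in case (P):}&\tau&=\varepsilon^2/C_{p,r},&\delta&=\exp\bigl(-4(p+1)^{r+1}L(r+1+1/\tau)\bigr).
\end{align*}
If $\Sigma\in\C$ and $V(\Sigma)\le\delta$, then the spectral projector $P$ of $\Sigma$ for the eigenvalues above $\tau$ satisfies \eqref{eq:goal}.
\end{Lemma}

\begin{proof}
Let $Q=I-P$ and $\Theta=\Sigma^{1/2}$. Then $|\Theta v|\le\sqrt\tau|v|$ for $v\in\range Q$. By (A1), $\E xx^\top\preceq I$, so $\E|\Theta x|^2\le r$ and $\E|U^\top x|^2\le r$.

Let $\Pi$ be the orthogonal projector onto $\range(QU)$. Put $a_x=UU^\top Px$ and $v_x=\Pi x\in\range Q$. Since $U^\top\Pi=U^\top Q$,
\begin{equation}\label{eq:split}
F(x)-F(Px)=F(a_x+v_x)-F(a_x).
\end{equation}
Both $|a_x|^2$ and $|v_x|^2$ are nonnegative quadratic forms in $x$ of trace at most $r$.

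\textbf{Case (H).} We claim that
\begin{equation}\label{eq:invariance}
|F(a+v)-F(a)|\le\frac\varepsilon{\sqrt{2r}}\sqrt{|a|^2+|v|^2}\qquad\text{for all }a\in\R^d,\ v\in\range Q .
\end{equation}
Together with \eqref{eq:split}, this gives \eqref{eq:goal}. By homogeneity we may assume $|a|^2+|v|^2=1$. Since $2\nu\le1$, the set
\[
\mathcal B=\bigl\{(x,x'):\ |F(x)-F(x')|>1+2\beta(|\Theta(x-x')|^2)\bigr\}
\]
has $\mu\otimes\mu$-measure at most $V(\Sigma)\le\delta$.

Let $b=43r/\varepsilon$ and consider the translated pair $X=x+b(a+v)$, $X'=x'+ba$. The Lipschitz bound and homogeneity give
\begin{align*}
|F(X)-F(X')|&\ge b\,|F(a+v)-F(a)|-|U^\top x|-|U^\top x'|,\\
\beta(|\Theta(X-X')|^2)&\le1+|\Theta x|+|\Theta x'|+b\sqrt\tau .
\end{align*}
The variable $|U^\top x|+|U^\top x'|+2|\Theta x|+2|\Theta x'|$ has mean at most $6\sqrt r$. It is therefore at most $12\sqrt r$ with probability at least $\frac12$. Suppose that
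\[
|F(a+v)-F(a)|>15\sqrt r/b+2\sqrt\tau .
\]
Then $(X,X')\in\mathcal B$ with probability at least $\frac12$. By (A2), the divergence of the law of $(X,X')$ from $\mu\otimes\mu$ is at most $3Lb^2/2$. So \eqref{eq:change} gives $(\mu\otimes\mu)(\mathcal B)\ge\frac14e^{-3Lb^2}>\delta$, a contradiction. Since $15\sqrt r/b+2\sqrt\tau\le\varepsilon/\sqrt{2r}$, the claim \eqref{eq:invariance} follows.

\textbf{Case (P).} Since $\nu\le1$, the set $\mathcal B=\{x:|F(x)|>1+2\beta(|\Theta x|^2)\}$ has $\mu$-measure at most $\delta$. Fix a unit vector $v\in\range Q$ and define
\[
h(z,t)=Uz+t\,\tau^{-1/2}v,\qquad(z,t)\in\R^r\times\R .
\]
Let $\mathcal G=\{0,\frac1p,\dots,1\}^{r+1}$. On $\mathcal G$ we have $\KL(\mu_h\|\mu)\le L(r+1/\tau)$. By \eqref{eq:change} and the choice of $\delta$, each event $x+h(z,t)\in\mathcal B$ has probability less than $1/(4|\mathcal G|)$. Each of the events $|U^\top x|>2\sqrt r$ and $|\Theta x|>2\sqrt r$ has probability at most $\frac14$. Hence some point $x_0$ avoids all these events.

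On $\mathcal G$ we have $|\Theta(x_0+h)|\le2\sqrt r+r+1\le4r$. The polynomial $(z,t)\mapsto F(x_0+h(z,t))$ is therefore bounded on $\mathcal G$ by $1+2\beta(16r^2)$. Its degree is at most $p$, so by interpolation its coefficients are bounded by $C_{p,r}$. Its $t$-derivative at $t=0$ is $\tau^{-1/2}\langle\nabla F(x_0+Uz),v\rangle$. Now $\nabla F(x)$ depends only on $U^\top x$, we have $|U^\top x_0|\le2\sqrt r$, and $v$ was arbitrary. It follows that
\[
|Q\nabla F(x)|\le C_{p,r}\sqrt\tau\,(1+|U^\top x|)^{p-1}\qquad\text{for all }x\in\R^d .
\]
Integrating from $a_x$ to $a_x+v_x$ bounds the absolute value of \eqref{eq:split} by $C_{p,r}\sqrt\tau(1+|a_x|+|v_x|)^p$. By \eqref{eq:moments}, its $L^2$ norm is at most $C_{p,r}\sqrt\tau$. This is at most $\varepsilon$ once the constant in the definition of $\tau$ is large enough.
\end{proof}

\section{Applications}\label{sec:examples}
Once $P$ is known, prediction is a regression problem whose dimension is bounded independently of $d$. We say that a function has \emph{rank} at most $r$ if it depends on at most $r$ linear forms.

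\begin{Corollary}\label{cor:predict}
In the setting of Theorem~\ref{th:main}, assume also that $\E[\zeta\mid x]=0$. With $K'd$ further samples, where $K'$ depends only on $(p,r,\varepsilon)$, one obtains $\widehat F$ such that $\|\widehat F-F\|_{L^2(\mu)}\le3\varepsilon$ with probability at least $1-2/d$. In case (P), $\widehat F$ is a polynomial of degree at most $p$ and rank at most $r$.
\end{Corollary}

\begin{proof}
Identify $\range P$ with $\R^D$. In case (H), the restriction of $F$ belongs to the family of $1$-Lipschitz positively homogeneous functions on $\R^D$. In case (P), it belongs to the family of polynomials $h$ of degree at most $p$ and rank at most $r$ with $|h(z)|\le\beta(|z|^2)$.

Both families are totally bounded in the norm $\sup_z|h(z)|/\beta(|z|^2)$, by Arzel\`a--Ascoli on the sphere and by finite dimensionality, respectively. By (A1), this norm controls $\|h\circ P\|_{L^2(\mu)}$ up to a factor depending on $p$ and $D$. So on the event \eqref{eq:goal}, a fixed finite subfamily, independent of $d$, contains some $h$ with $\|h\circ P-F\|_{L^2(\mu)}\le2\varepsilon$.

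Minimize the empirical square loss over this subfamily. The losses have variance bounded in terms of $(p,r,D)$. By Chebyshev's inequality, all empirical risks are within $\varepsilon^2$ of their means, except with probability $1/d$. The risk of $h$ is $\|h\circ P-F\|_{L^2(\mu)}^2$ plus a constant, so the minimizer has squared error at most $6\varepsilon^2$.
\end{proof}

\subsection{Example 1: Deep ReLU networks}
A bias-free ReLU network whose first weight matrix has rank at most $r$ satisfies (H) after scaling. Its depth and later widths enter Theorem~\ref{th:main} and Corollary~\ref{cor:predict} only through its Lipschitz constant.

A network with biases, or with softplus or GELU activations, differs from its bias-free ReLU version $F=g(U^\top\cdot)$ by a bounded function. This difference can be absorbed into $\zeta$, and the theorem then applies to $F$. The first-layer subspace is still recovered approximately if
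\[
\lambda=\min_{|u|=1}\max_{|z|\le1}|g(z+u)-g(z)|>0 .
\]
Indeed, take a unit vector $v\in\range(I-P)$ and apply \eqref{eq:invariance} with $a=|U^\top v|\,Uz$, $|z|\le1$. This gives $\lambda|U^\top v|\le\varepsilon$, that is, $\|(I-P)U\|\le\varepsilon/\lambda$.

\subsection{Example 2: Noiseless polynomials}
For a polynomial $h(x)=\sum_{j\le p}\langle h_j,x^{\otimes j}\rangle$ with symmetric tensors $h_j$, let $\|h\|_{\rm coef}^2=\sum_j\|h_j\|_F^2$. Restarting the method on rescaled residuals removes the exponential dependence on the accuracy.

\begin{Th}\label{th:poly}
Assume (A1), (A2) and $d\ge4r$. Let $y=F(x)$, where $F$ is a polynomial of degree at most $p$ and rank at most $r$ with $\|F\|_{\rm coef}\le1$. There is a constant $K''$, depending only on $(p,r,L)$, such that $J$ runs of Algorithm~\ref{alg:main}, each followed by a low-dimensional fit, use at most $K''Jd\log^pd$ samples in total. With probability at least $1-2J/d$ they produce a polynomial $F_J$ of rank at most $r$ with
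\[
\|F_J-F\|_{\rm coef}\le2^{-J}.
\]
\end{Th}

\begin{proof}
We first show that there is $K_0=K_0(p,r,L)\ge1$ such that
\begin{equation}\label{eq:equiv}
\|h\|_{\rm coef}\le K_0\|h\|_{L^2(\mu)}
\end{equation}
for every $h$ of degree at most $p$ and rank at most $4r$. Let $\|h\|_{L^2(\mu)}\le1$, and let the $4r$ orthonormal columns of $U'$ span a space containing its directions. The set $\{|h|>\delta_0^{-1/2}\}$ has measure at most $\delta_0$. If $\delta_0=\delta_0(p,r,L)$ is small enough, \eqref{eq:change} and a union bound give a point $x_0$ with $|U'^\top x_0|\le4\sqrt r$ and
\[
|h(x_0+U'z)|\le\delta_0^{-1/2}\qquad\text{for all }z\in\{0,\tfrac1p,\dots,1\}^{4r}.
\]
Interpolation then bounds the coefficients of $h$, which proves \eqref{eq:equiv}.

Start from $F_0=0$. Suppose that $F_i$ has degree at most $p$ and rank at most $r$, and that $\|F_i-F\|_{\rm coef}\le2^{-i}$. The polynomial $R=2^i(F-F_i)$ has rank at most $2r$ and $\|R\|_{\rm coef}\le1$. By Cauchy--Schwarz it satisfies (P) with $\nu=0$, and its values can be computed from the samples.

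Apply Corollary~\ref{cor:predict} to $R$ on fresh samples, with rank $2r$ and $\varepsilon=1/(6K_0(1+\sqrt p))$. Except with probability $2/d$, it returns $\widehat R$ of rank at most $2r$ with $\|\widehat R-R\|_{L^2(\mu)}\le3\varepsilon$. By \eqref{eq:equiv}, the polynomial $h=F_i+2^{-i}\widehat R$ satisfies
\[
\Delta:=\|h-F\|_{\rm coef}\le\frac{2^{-i-1}}{1+\sqrt p}.
\]

It remains to reduce the rank, for which we use the truncated higher-order SVD \cite{DDV}. Let $M$ be the matrix with $d$ rows obtained by placing the first unfoldings of $h_1,\dots,h_p$ side by side. Let $\Pi$ project onto its $r$ leading left singular vectors. This can be computed within the at most $3r$ known directions of $h$. The corresponding matrix of $F$ has rank at most $r$, so $\|(I-\Pi)M\|_F\le\Delta$.

The projector $I-\Pi^{\otimes j}$ is dominated by the sum of the $j$ projectors that apply $I-\Pi$ to a single factor. By symmetry of the tensors, $\|h-h\circ\Pi\|_{\rm coef}\le\sqrt p\,\Delta$. Hence $F_{i+1}=h\circ\Pi$ has rank at most $r$ and satisfies $\|F_{i+1}-F\|_{\rm coef}\le2^{-i-1}$.
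\end{proof}

\subsection{Example 3: Variable selection with simplex gates}
The autoencoder in \cite{ZVRT} selects features through gates on a simplex. The analogue here is to restrict $\Sigma$ to diagonal matrices, so that the linear oracle picks one coordinate.

\begin{Corollary}\label{cor:gates}
In the setting of Theorem~\ref{th:main}, suppose that the columns of $U$ are coordinate vectors, and replace $\C$ by its subset of diagonal matrices. Then the conclusions hold with $K\log^{p+1}d$ samples, and $P$ is a coordinate projector.
\end{Corollary}

\begin{proof}
The matrix $UU^\top$ remains feasible, so Lemma~\ref{lem:gap} is unchanged. Inequality \eqref{eq:inexact} now involves only the diagonal of $\widehat G_t$. In Lemma~\ref{lem:sample}, replace the net by the $d$ coordinate vectors and take $u=\log(4d^2T)$. Then $n=\lceil H\log^{p+1}d\rceil$ suffices.
\end{proof}

\section{Conclusions}
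For homogeneous Lipschitz and polynomial targets under smooth sub-Gaussian inputs, every sufficiently accurate stationary point of the episodic reduced problem captures the directions needed for prediction. Frank--Wolfe steps reach such a point from a number of samples nearly linear in $d$. The non-affine constraint on the head is essential in the sense of Proposition~\ref{prop:affine}: with an affine head the gradients are only quadratic in the labels, and some polynomial targets remain hard.

The results have limits. The factor $K$ is very large, so they describe scaling in $d$ and not practical sample sizes. Episodes contain one or two samples, and the variance of the Gaussian label noise must be known. The lower bound concerns adversarially inexact gradients. Larger episodes, heavier-tailed label noise and a better dependence on $\varepsilon$ for ReLU networks remain open.

\end{document}
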